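# Score Matching without Smoothness, Boundary Conditions or an Unknown Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The score matching theorem of Hyvärinen (2005) writes the squared distance between the model score and the data score as an expectation. It needs a differentiable model score and a boundary condition, and it determines the distance only up to an unknown constant. We remove all three limitations without changing the distance. First, we give an exact series formula that holds on every open domain and for every data distribution, and that uses no derivative of the model score. Its sample version gives a strongly consistent estimator, even for misspecified models. Second, we determine the minimax accuracy with which the distance can be computed from $T$ observations. Let the domain be a bounded Lipschitz domain in $\mathbb R^n$, let the model score have smoothness $\alpha\in[0,1]$, and let the data density be bounded below and have smoothness $\beta>1$. Then the optimal error is of order

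$$T^{-(\beta-1+\alpha)/(2\beta)}+T^{-\beta/(2\beta+1)}+T^{-4(\beta-1)/(4\beta+n)}.$$

The three terms are the prices of a rough model, of the boundary, and of the constant.

**Keywords:** score matching, non-normalized densities, Fisher divergence, Fisher information, minimax estimation

## 1. Introduction

Suppose that data with distribution $P$ and density $p$ are observed in an open set $\Omega\subset\mathbb R^n$, and are modelled by a function $q(x;\theta)$ whose integral is intractable. The model score $\psi=\nabla_x\log q$ does not involve that integral. It is therefore natural to fit the model by minimizing

$$J(\psi)=\frac12\int_\Omega p\,|\psi-\psi_P|^2,\qquad \psi_P=\nabla p/p. \tag{1}$$

Theorem 1 of Hyvärinen (2005) eliminates the unknown $\psi_P$:

$$J(\psi)=E\Big[\operatorname{div}\psi(x)+\tfrac12|\psi(x)|^2\Big]+\text{const}. \tag{2}$$

It assumes that $p$ and $\psi$ are differentiable, that both scores are square integrable, and that $p\psi$ vanishes at infinity.

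Formula (2) has three limitations. It fails when $\log q$ has kinks, as in Laplacian models and rectifier networks. It fails for truncated data, because a boundary term appears. Finally, its constant is half the unknown Fisher information of the data, so it can rank models but cannot say how well any of them fits. The usual remedies for the first two problems replace $J$ by a weighted, noisy or kernelized distance (see Section 4).

Here we keep $J$. We give an exact formula that has none of these limitations, and we find the precise statistical cost of removing each one. The main step in the latter is a rate-optimal estimator of Fisher information for every smoothness $\beta>1$ and every dimension.

## 2. Computing the Score Matching Distance

Throughout, $\psi$ is a Borel vector field. We define $J(\psi)\in[0,\infty]$ by (1) if $P$ has a density with a locally integrable weak gradient in $\Omega$, and we put $J(\psi)=\infty$ otherwise. The densities allowed in (2) are of the first kind, since they are everywhere differentiable with integrable gradient.

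Fix a smooth function $w$ on $\mathbb R^n$ with

$$0\le w\le1,\qquad |\nabla w|\le1,\qquad \{w>0\}=\Omega .$$

Any given locally bounded function on $\Omega$ becomes bounded after multiplication by a suitable $w$. It suffices to add countably many bump functions with small enough coefficients.

Let $\kappa(z)=(1+|z|)e^{-|z|}$. Given points $z_1,z_2,\dots$, define

$$k_0(x,y)=w(x)w(y)\kappa(x-y),\qquad k_j(x,y)=k_{j-1}(x,y)-k_{j-1}(x,z_j)\,k_0(z_j,y),$$

$$h_j(x,y,z_1,\dots,z_j)=\sum_{i=1}^n\Big(\psi_i(x)+\frac{\partial}{\partial x_i}\Big)\Big(\psi_i(y)+\frac{\partial}{\partial y_i}\Big)k_j(x,y).$$

Only the known function $k_j$ is differentiated. The model enters through the two values $\psi(x)$ and $\psi(y)$.

**Theorem 1** *Let $P$ be any probability measure on any open set $\Omega$, and let $x,y,z_1,z_2,\dots$ be independent with law $P$. If $E\,w(x)|\psi(x)|<\infty$, then each $Eh_j$ is finite and non-negative, and*

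$$J(\psi)=\frac12\sum_{j=0}^\infty E\,h_j(x,y,z_1,\dots,z_j). \tag{3}$$

*In particular, if $\psi$ is locally bounded and $w$ is chosen so that $w\psi$ is bounded, then (3) holds for every $P$.*

The proof is in Appendix A. There is no additive constant in (3), and the series diverges exactly when $J$ is infinite.

Given independent observations $x_1,\dots,x_T$, let $\hat d_j$ be the expectation of $h_j$ under their empirical distribution, and put

$$\tilde J=\frac12\sum_{j<K}\hat d_j,\qquad K=\lceil T^{1/5}\rceil. \tag{4}$$

This is a non-negative convex quadratic function of $\psi(x_1),\dots,\psi(x_T)$. To evaluate it, let $\mathbf K$ be the matrix with entries $k_0(x_t,x_u)/T$, and let $\mathbf g$ have rows $T^{-1}\sum_u[\psi(x_u)k_0(x_t,x_u)+\nabla_yk_0(x_t,x_u)]$. Equation (7) below gives

$$\hat d_{j+1}=\hat d_j-T^{-1}\operatorname{tr}\,\mathbf g^\top(\mathbf I-\mathbf K)^j\mathbf g ,$$

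so (4) costs $O(KnT^2)$ operations. For a parametric model we write $J(\theta)$ and $\tilde J(\theta)$.

**Corollary 2** *Let $\Theta$ be a compact metric space, and let $\psi(x;\theta)$ be jointly Borel, with $w\psi$ bounded on $\Omega\times\Theta$. Assume that, for each $\theta_0$, the map $\theta\mapsto\psi(x;\theta)$ is continuous at $\theta_0$ for $P$-almost every $x$. Let $\tilde J(\hat\theta_T)\le\inf\tilde J+1/T$. Then, almost surely, $\tilde J(\hat\theta_T)\to\min J$, and every limit point of $\hat\theta_T$ minimizes $J$.*

*If $\Omega$ is connected and $\log q(\cdot;\theta)$ is locally Lipschitz, then $J(\theta)=0$ if and only if $P$ has a density proportional to $q(\cdot;\theta)$.*

The proof is in Appendix B.

We next ask how accurately any procedure can compute $J$. Write $C^\beta$ for the restrictions to $\Omega$ of the Hölder class of order $\beta$ on $\mathbb R^n$. For integer $\beta\ge1$, the derivatives of order $\beta-1$ are required to be Lipschitz. By $C^0$ we mean the bounded Borel functions. Let

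$$\mathcal P=\{\text{densities }p\text{ on }\Omega:\ \|p\|_{C^\beta}\le R,\ p\ge1/R\},$$

where $R$ is large enough that the uniform density satisfies both inequalities strictly. Put

$$\rho_1=\frac{\beta-1+\alpha}{2\beta},\qquad \rho_2=\frac{\beta}{2\beta+1},\qquad \rho_3=\frac{4(\beta-1)}{4\beta+n}.$$

**Theorem 3** *Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $\beta>1$ and $0\le\alpha\le1$. Then*

$$\sup_{\|\psi\|_{C^\alpha}\le R}\ \inf_{\hat J}\ \sup_{p\in\mathcal P}\ \big(E|\hat J-J(\psi)|^2\big)^{1/2}\asymp T^{-\min(\rho_1,\rho_2,\rho_3)}, \tag{5}$$

*where the infimum is over all estimators based on $T$ independent observations. The implied constants depend only on $\Omega,\alpha,\beta,R$, and the lower bound holds already for gradient fields $\psi$.*

*If $\Omega$ is replaced by the torus $(\mathbb R/2\pi\mathbb Z)^n$, the same holds with $\rho_2$ deleted. On either kind of domain, if the target is $J(\psi)-J(0)$, so that the constant is not required, the same holds with $\rho_3$ deleted.*

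The proof is in Appendix C. Formula (2) covers one corner of this result: with $\alpha=1$, no boundary and no constant, the exponent is $1/2$. Whenever the exponent is smaller, no formula like (2) with uniformly bounded variance can exist, since its sample average would contradict (5).

The optimal estimator differs from (4), although it also rests on a geometric series. It expands $1/p$ around a preliminary estimate, splits the resulting terms into frequency blocks, and keeps a block only if its possible size exceeds its noise level.

## 3. Examples

Three examples show what is gained over (2).

### 3.1 Laplacian Density

Let $q(x;\theta)=e^{-|x-\theta|}$ on the line. Since $\psi'=0$ almost everywhere, the expectation in (2) equals $1/2$ for every $\theta$. For data with finite Fisher information, the true distance is

$$J(\theta)=\tfrac12-2p(\theta)+\tfrac12E\psi_P^2 .$$

Corollary 2 applies with $w=1$. On a compact parameter set containing the unique mode of $p$, the minimizer of (4) converges to that mode. If the model is correct, the mode is the true parameter.

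### 3.2 Independent Component Analysis with Laplacian Sources

Let $\log q(x)=-\sum_{k=1}^n|a_k^\top x|$. Again the divergence of the score vanishes almost everywhere, so (2) would shrink all the filters $a_k$ to zero. If the data have a density, the score is continuous at each parameter value for almost every $x$. Hence Corollary 2 applies on any compact set of invertible filter matrices. If that set contains the true matrix, every limit point of the estimator gives the true density.

### 3.3 Truncated Exponential Families

Let $\psi=\sum_k\theta_k\psi^{(k)}$ on a bounded Lipschitz domain, with $\psi^{(k)}\in C^\alpha$ and $p\in\mathcal P$. If the matrix $\Gamma_{kl}=E\,\psi^{(k)}\cdot\psi^{(l)}$ is invertible, the minimizer of $J$ is $\Gamma^{-1}b$, where $b_k=\int\psi^{(k)}\cdot\nabla p$. By Theorem 3, it can be estimated with error $O_P(T^{-\min(\rho_1,\rho_2)})$, whether or not the model is correct. This exponent does not depend on the dimension.

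For instance, $\alpha=0$ and $\beta=2$ give the exponent $1/4$. For $n\le8$, the value of $J$ itself is then available at the same rate.

## 4. Discussion

We compare the results with two lines of earlier work, and indicate which ideas come from them.

### 4.1 Comparison with Weighted, Denoising and Kernel Methods

Boundaries are usually handled by inserting into (1) a weight that vanishes on $\partial\Omega$ (Hyvärinen, 2007; Yu et al., 2022; Liu et al., 2022; Shetty et al., 2026). These formulas still differentiate $\psi$ and still contain an unknown constant. Denoising score matching (Vincent, 2011) needs no derivative of $\psi$, but it matches the score of noise-corrupted data.

The first term $Eh_0$ in (3) is a squared kernel Stein discrepancy (Liu et al., 2016; Chwialkowski et al., 2016), with a kernel that vanishes on the boundary as in Oates et al. (2019). Barp et al. (2019) use such discrepancies for estimation. The remaining terms of (3) are the exact correction from that discrepancy to $2J$.

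The proof of Theorem 1 combines three known ideas:

- Spectral regularization of kernel operators is used for score estimation by Zhou et al. (2020), including the Landweber iteration that underlies (3). It is applied to Stein discrepancies by He et al. (2022), who interpolate towards the Fisher divergence, and by Hagrass et al. (2024).
- Powers of a covariance operator are written as expectations over chains of observations by Robins et al. (2008) and Kong and Valiant (2018).
- The characterization of finite Fisher information by test functions goes back to Huber (1964).

### 4.2 Comparison with Estimation of Integral Functionals

The exponent $\rho_3$ appears, for $n=1$, in the work of Bickel and Ritov (1988) on the quadratic functional $\int(p')^2$. Birgé and Massart (1995) proved the corresponding lower bound for general integral functionals of a density and its derivatives. They attained the rate $T^{-1/2}$ in the smooth regime, and Laurent (1997) obtained efficient estimators there.

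Below that regime, Kerkyacharian and Picard (1996) attained optimal rates for non-quadratic functionals that involve no derivatives. Expanding around a preliminary estimate and discarding some high-frequency interactions are ideas from this literature; see also Robins et al. (2008). The exponents $\rho_1$ and $\rho_2$ come from the bias–variance balance for linear functionals (Donoho and Liu, 1991), and our lower-bound constructions are of standard types.

To our knowledge, the matching upper bound for Fisher information for all $\beta>1$ and all $n$, its extension to domains with boundary, and the resulting rate (5) are new.

### 4.3 Conclusion

The score matching distance can be recovered from data, constant included, without differentiating the model score and without boundary conditions. The identity (3) requires no regularity of the data. The sharp rates require a bounded domain, a density bounded below, and known smoothness. The estimator attaining them is a theoretical construction whose computational cost we have not optimized. The lower bounds concern $J$ over a non-parametric class, so they do not prevent faster estimation of $\theta$ in a model known to be correct.

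## Appendix A. Proof of Theorem 1

The Fourier transform of $\kappa$ is proportional to $(1+|\omega|^2)^{-(n+3)/2}$. Its reproducing kernel Hilbert space $H$ is therefore the Sobolev space of order $(n+3)/2>n/2+1$. In particular, $H$ contains $C_c^\infty$, and its elements are bounded with bounded continuous gradients. The map $x\mapsto\phi_x=w(x)\kappa(\cdot-x)\in H$ is continuously differentiable, with $\|\phi_x\|\le1$ and bounded derivatives.

Define $S:H^n\to L^2(P;\mathbb R^n)$ by $Sf=wf$. Then $\|S\|\le1$. The range of $S$ contains $C_c^\infty(\Omega)^n$, so it is dense. The operator $C=S^*S$ acts on each component as $E\,\phi_x\otimes\phi_x$, and $0\le C\le I$.

Put $\xi(x)=\psi(x)\phi_x+\nabla_x\phi_x\in H^n$. Its norm is integrable by assumption, and $m=E\xi(x)$ satisfies

$$\langle m,f\rangle=E[\psi\cdot wf+\operatorname{div}(wf)]. \tag{6}$$

Let $\Pi_i=I-\phi_{z_i}\otimes\phi_{z_i}$, which is a contraction. By induction, $k_j(x,y)=\langle\phi_x,\Pi_1\cdots\Pi_j\phi_y\rangle$, and hence $h_j=\langle\xi(x),\Pi_1\cdots\Pi_j\xi(y)\rangle$. Independence gives

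$$d_j:=Eh_j=\langle m,(I-C)^jm\rangle\in[0,\infty). \tag{7}$$

**Suppose that $J<\infty$.** Then $r=\psi-\psi_P\in L^2(P)$, so $w\psi_P\in L^1(P)$. Since $\nabla p=0$ almost everywhere on $\{p=0\}$, the function $w\nabla p$ is integrable.

Take a smooth $\eta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and take $\zeta\in C_c^\infty(\mathbb R^n)$ equal to $1$ near the origin. The functions $\chi_l(x)=\eta(lw(x))\zeta(x/l)$ have compact support in $\Omega$ and tend boundedly to $1$ there. Moreover, $w\nabla\chi_l$ is uniformly bounded and tends to zero pointwise, because $lw\le2$ wherever $\eta'(lw)\ne0$. Thus

$$\int\chi_l\,[p\operatorname{div}(wf)+wf\cdot\nabla p]=-\int p\,wf\cdot\nabla\chi_l\longrightarrow0 .$$

By (6), this says that $m=S^*r$. With $A=SS^*$, we obtain

$$\sum_{j<K}d_j=\sum_{j<K}\langle r,A(I-A)^jr\rangle=\|r\|^2-\langle r,(I-A)^Kr\rangle .$$

We have $0\le A\le I$, and $A$ is injective because $S$ has dense range. By the spectral theorem the last term tends to zero, which proves (3) in this case.

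**Suppose that $D=\sum_jd_j<\infty$.** It remains to show that $J<\infty$. With $B_K=\sum_{j<K}(I-C)^j$, we have $I=B_KC+(I-C)^K$ and $0\le B_KC\le I$. The Cauchy–Schwarz inequality for the positive operators $B_K$ and $(I-C)^K$ gives

$$|\langle m,f\rangle|\le\sqrt D\,\langle Cf,B_KCf\rangle^{1/2}+\sqrt{d_K}\,\|f\|\le\sqrt D\,\|Sf\|+\sqrt{d_K}\,\|f\| .$$

Let $K\to\infty$, so that $d_K\to0$. By the Riesz theorem and (6), there is $r\in L^2(P)$ such that

$$E[\psi\cdot g+\operatorname{div}g]=E[r\cdot g]\qquad\text{for all }g\in C_c^\infty(\Omega)^n.$$

Hence the distributional gradient of $P$ is the locally finite measure $(\psi-r)P$. The mollifications of $P$ are then locally bounded in $W^{1,1}$, so by Rellich's theorem $P$ has a density $p$. It follows that $\nabla p=(\psi-r)p$ is locally integrable and that $J=\|r\|^2/2<\infty$. ∎

## Appendix B. Proof of Corollary 2

Let $J_K=\frac12\sum_{j<K}d_j$, and let $\hat m_\theta$ and $\hat C$ be the empirical versions of $m_\theta$ and $C$. Both are averages of bounded independent Hilbert space variables, where we use the Hilbert–Schmidt norm for $\hat C$. For fixed $\theta$, the bounded differences inequality and the Borel–Cantelli lemma show that their errors are $O(\sqrt{\log T/T})$ almost surely. Since $\|(I-\hat C)^j-(I-C)^j\|\le j\|\hat C-C\|$, equation (7) gives

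$$|\tilde J(\theta)-J_K(\theta)|=O\big(K^2\sqrt{\log T/T}\big)\to0 .$$

Thus $\tilde J(\theta)\to J(\theta)$ almost surely for each fixed $\theta$.

Given $\varepsilon>0$, dominated convergence provides a ball $B$ around each $\theta_0$ with $E\sup_{\theta\in B}\|\xi_\theta-\xi_{\theta_0}\|<\varepsilon$. (The supremum is universally measurable.) So $m_\theta$ is continuous. A finite cover by such balls and the strong law show that $\sup_\theta\|\hat m_\theta-m_\theta\|\to0$ almost surely. Each $J_K$ is continuous, so $J=\sup_KJ_K$ is lower semicontinuous and has a minimizer $\theta^*$.

Suppose that $\hat\theta_T\to\bar\theta$ along a subsequence. All the $\hat d_j$ are non-negative, so for each fixed $K_0$, along that subsequence,

$$J_{K_0}(\bar\theta)\le\liminf\tilde J(\hat\theta_T)\le\limsup\tilde J(\hat\theta_T)\le\lim\tilde J(\theta^*)=J(\theta^*).$$

Letting $K_0\to\infty$ and using compactness proves the first assertion.

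For the second, $J(\theta)=0$ means that $\nabla p=p\nabla\log q$, that is, $\nabla(p/q)=0$. On a connected set, this holds exactly when $p/q$ is constant. ∎

## Appendix C. Proof of Theorem 3

Constants in $\lesssim$ depend only on $\Omega,\alpha,\beta,R$, and "error" means root mean square error. We have

$$J(\psi)=\frac12E|\psi|^2-\int_\Omega\psi\cdot\nabla p+\frac12\int_\Omega\frac{|\nabla p|^2}{p}, \tag{8}$$

and the last term is $J(0)$. A sample mean estimates the first term with error $O(T^{-1/2})$. For the other two, we split the sample into a fixed number of groups, each of size comparable to $T$.

### C.1 Frequency Blocks

We use the extension theorem of Stein (1970, Chapter VI, Theorem 5): a bounded Lipschitz domain has a linear extension operator $\mathcal E$ that is bounded from $W^{k,r}(\Omega)$ to $W^{k,r}(\mathbb R^n)$ for all integers $k\ge0$ and all $1\le r\le\infty$. On the torus, $\mathcal E$ is the identity.

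Fix a smooth radial function $\vartheta$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Frequencies $\lambda$ range over $1,2,4,\dots$. Let $\Delta_1$ be the Fourier multiplier $\vartheta(\omega)$, and for $\lambda\ge2$ let $\Delta_\lambda$ be the multiplier $\vartheta(\omega/\lambda)-\vartheta(2\omega/\lambda)$. Let $\varphi_\lambda$ be the convolution kernel of the multiplier $\vartheta(16\omega/\lambda)$.

Fix an integer $k>\beta$. By smoothing a Hölder extension of $p$, we can write $p=f+(p-f)$ with $\|p-f\|_\infty\lesssim\lambda^{-\beta}$ and $\|f\|_{W^{k,\infty}}\lesssim\lambda^{k-\beta}$. Consequently, if $D$ is a partial derivative of order $e\in\{0,1\}$,

$$\|D\Delta_\lambda\mathcal Ep\|_\infty\lesssim\lambda^{e-\beta}. \tag{9}$$

Since $\beta>1$, the series $\sum_\lambda\Delta_\lambda\mathcal Ep$ converges uniformly to $\mathcal Ep$, together with its gradient.

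The operator $D\Delta_\lambda\mathcal E$ has norm $\lesssim\lambda^{n+e}$ from $L^1$ to $L^\infty$. It has norm $\lesssim\lambda^e$ from $L^1$ to $L^1$ and from $L^\infty$ to $L^\infty$. It therefore has an integral kernel $Z(x,y)$, $x\in\Omega$, with

$$|Z|\lesssim\lambda^{n+e},\qquad\int|Z|\,dy\lesssim\lambda^e,\qquad\int_\Omega|Z|\,dx\lesssim\lambda^e .$$

The average of $Z(x_t,\cdot)$ over one group is unbiased for $D\Delta_\lambda\mathcal Ep$. Since $p$ is bounded, its covariance function $c$ satisfies

$$|c(y,y')|\lesssim\lambda^{n+2e}/T,\qquad\int|c(y,y')|\,dy'\lesssim\lambda^{2e}/T. \tag{10}$$

**Lemma 4** *Fix $k\ge1$. For $i=1,\dots,k$, let $f_i=D_i\Delta_{\lambda_i}\mathcal Ep$, where $\lambda_1\ge\dots\ge\lambda_k$ and $D_i$ has order $e_i\in\{0,1\}$. Let $\hat f_i$ be the estimates above, computed from different groups. Put $\tau(\lambda)=\lambda^{-\beta}+\lambda^{n/2}T^{-1/2}$. For any fixed $G\in L^1\cap L^2$,*

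$$\Big|\int G\prod_if_i\Big|\lesssim\|G\|_1\prod_i\lambda_i^{e_i-\beta},$$

*and $\int G\prod_i\hat f_i$ estimates this integral with error*

$$\lesssim\|G\|_2\,T^{-1/2}\prod_i\lambda_i^{e_i}\prod_{i\ge2}\tau(\lambda_i).$$

*Proof.* The first bound follows from (9). The estimation error is the sum, over non-empty $A\subset\{1,\dots,k\}$, of

$$\int W_A\prod_{i\in A}(\hat f_i-f_i),\qquad W_A=G\prod_{i\notin A}f_i .$$

By independence and Schur's test, the second moment of this term is at most

$$\|W_A\|_2^2\,\sup_y\int\prod_{i\in A}|c_i(y,y')|\,dy'.$$

Let $j=\min A$. Use the second bound in (10) for $c_j$ and the first for the other covariances. The root second moment is then

$$\lesssim\|G\|_2\,T^{-1/2}\prod_i\lambda_i^{e_i}\prod_{i<j}\lambda_i^{-\beta}\prod_{i>j}\tau(\lambda_i).$$

Finally, $\lambda_i^{-\beta}\le\tau(\lambda_{i+1})$ for $i<j$. ∎

Suppose that a block has size bound $b$ and error bound $v$. We estimate it if $v\le b$, and replace it by zero otherwise. By Minkowski's inequality, the total error is $\lesssim\sum\min(b,v)$.

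We will also use two elementary estimates. First, if $G$ is bounded and of bounded variation, then

$$\|G-G*\varphi_\lambda\|_1\lesssim\lambda^{-1},\qquad\|G-G*\varphi_\lambda\|_2\lesssim\lambda^{-1/2}. \tag{11}$$

This applies to $1_\Omega$ times a bounded Lipschitz function, because $\Omega$ has finite perimeter. Second, splitting the sum where the two terms cross gives, for $A,B>0$,

$$\sum_\lambda\min(A\lambda^{-\beta},B\lambda^{1/2})\lesssim A^{1-t}B^t,\qquad t=\frac{2\beta}{2\beta+1}=2\rho_2. \tag{12}$$

### C.2 The Cross Term

Extend $\psi$ to $\mathbb R^n$ with $C^\alpha$ norm $\lesssim1$. For each coordinate $i$, put $G=1_\Omega\psi_i$, so that

$$\int_\Omega\psi_i\,\partial_ip=\sum_\lambda\int G\,\partial_i\Delta_\lambda\mathcal Ep.$$

The block $\lambda=1$ has error $O(T^{-1/2})$. For $\lambda\ge2$, disjointness of Fourier supports allows us to replace $G$ by

$$(G-G*\varphi_\lambda)(y)=\psi_i(y)\,(1_\Omega-1_\Omega*\varphi_\lambda)(y)+\int_\Omega\varphi_\lambda(y-z)\,[\psi_i(y)-\psi_i(z)]\,dz .$$

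Treat the two summands as separate blocks. The first obeys the bounds (11), and it vanishes on the torus. The second has $L^1$ and $L^2$ norms $\lesssim\lambda^{-\alpha}$. Lemma 4 with $k=1$ bounds the total error by a constant times

$$\sum_\lambda\min(\lambda^{-\beta},\lambda^{1/2}T^{-1/2})+\sum_\lambda\lambda^{1-\alpha}\min(\lambda^{-\beta},T^{-1/2}).$$

The first sum is $\lesssim T^{-\rho_2}$, and it is absent on the torus. For $\alpha<1$, the second is $\lesssim T^{-\rho_1}$. For $\alpha=1$, it is $\lesssim T^{-1/2}\log T\lesssim T^{-\rho_2}$, which suffices on a domain. On the torus with $\alpha=1$, we use instead the sample mean of $-\operatorname{div}\psi$, as in (2).

This proves the upper bounds for $J(\psi)-J(0)$.

### C.3 The Fisher Information

**Reduction to polynomial functionals.** From one group, form a histogram on a grid of mesh $h\asymp T^{-1/(4n)}$. Its $L^1$ bias is $O(h)$, since $p$ is Lipschitz and the cells meeting $\partial\Omega$ have total volume $O(h)$. Its stochastic $L^1$ error is $O(h^{-n}T^{-1/2})=O(h)$ in every fixed moment.

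Let $\hat p$ be a nearest point to the histogram in a finite $1/T$-net of $\mathcal P$ in $L^1$. On a Lipschitz domain or the torus, uniformly bounded and uniformly Lipschitz functions satisfy $\|f\|_\infty\lesssim\|f\|_1^{1/(n+1)}$. With $N=2n(n+1)$, it follows that $E\|\hat p-p\|_\infty^{2N}\lesssim T^{-1}$. Now

$$\frac1p=\frac1{\hat p}\sum_{j<N}\Big(1-\frac p{\hat p}\Big)^j+\frac1p\Big(1-\frac p{\hat p}\Big)^N,$$

and dropping the last term changes $\int|\nabla p|^2/p$ by an error $O(T^{-1/2})$.

Condition on $\hat p$ and expand the powers. It remains to estimate a fixed number of functionals

$$F=\int G\,(\partial_i\mathcal Ep)^2(\mathcal Ep)^{k-2},\qquad G=1_\Omega\,\hat p^{\,1-k},\qquad2\le k\le N+1 .$$

Here $\hat p^{\,1-k}$ is known. It is uniformly bounded and Lipschitz on $\Omega$, and on the torus it is uniformly bounded in $C^\beta$.

**Bounds for one block.** Expand each of the $k$ factors in frequencies. The expansion converges absolutely by (9). In each block, relabel the factors so that $\lambda_1\ge\dots\ge\lambda_k$. Each ordered tuple occurs at most $k!$ times, and the two derivatives contribute a factor of at most $\lambda_1\lambda_2$.

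Call a block *balanced* if $\lambda_1\le8k\lambda_2$. In an unbalanced block, the product of the factors has Fourier support in $\{|\omega|\ge\lambda_1/4\}$, so we replace $G$ by $G-G*\varphi_{\lambda_1}$ before estimating. Write

$$\mu=\lambda_2,\qquad M=\lambda_3\cdots\lambda_k,$$

with $M=1$ if $k=2$. Lemma 4 gives the size and error bounds

$$b=\gamma_1(\lambda_1\mu)^{1-\beta}M^{-\beta},\qquad v=\gamma_2\,\lambda_1\mu\,T^{-1/2}\prod_{i\ge2}\tau(\lambda_i),$$

with the following factors.

| Block | $\gamma_1$ | $\gamma_2$ |
|---|---|---|
| balanced | $1$ | $1$ |
| unbalanced, on the torus | $\lambda_1^{-\beta}$ | $\lambda_1^{-\beta}$ |
| unbalanced, on a domain, by (11) | $\lambda_1^{-1}$ | $\lambda_1^{-1/2}$ |

Since $v/b\ge\lambda_1^\beta T^{-1/2}$, only finitely many blocks are kept. To bound $\sum\min(b,v)$, put $\Lambda=T^{2/(4\beta+n)}$. Then

$$T^{1/2}=\Lambda^{\beta+n/4},\qquad \Lambda^{2-2\beta}=T^{-\rho_3}.$$

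Note that the sum of $M^{-1}$ over all dyadic $\lambda_3,\dots,\lambda_k$ is bounded.

**Blocks with $\mu^2M>\Lambda^2$.** Summing $b$ over $\lambda_1\ge\mu$ gives $\lesssim\mu^{2-2\beta}M^{-\beta}$. Summing this over $\mu>\Lambda M^{-1/2}$ gives $\lesssim\Lambda^{2-2\beta}M^{-1}$. These blocks therefore contribute $\lesssim T^{-\rho_3}$.

**Blocks with $\mu^2M\le\Lambda^2$.** If $\mu^{n/2}T^{-1/2}\le\mu^{-\beta}$, the same inequality holds at all lower frequencies, and so $\prod_{i\ge2}\tau(\lambda_i)\lesssim(\mu M)^{-\beta}$.

Otherwise, $\tau(\mu)\le2\mu^{n/2}T^{-1/2}$. For the remaining factors we use $\tau(\lambda)\le2\lambda^{n/4-\beta}$, which holds for all $\lambda\le\Lambda$. The product is then

$$\lesssim M^{-\beta}(\mu^2M)^{n/4}T^{-1/2}\le M^{-\beta}\Lambda^{n/2}T^{-1/2}.$$

Since $\Lambda^{n/2}/T=\Lambda^{-2\beta}$, in both cases

$$v\lesssim\gamma_2\,\lambda_1\mu\,M^{-\beta}\big(\mu^{-\beta}T^{-1/2}+\Lambda^{-2\beta}\big). \tag{13}$$

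For balanced blocks, and for unbalanced blocks on the torus, we have $\sum_{\lambda_1}\gamma_2\lambda_1\lesssim\mu$. Their total contribution is thus

$$\lesssim\sum_{\mu\le\Lambda}\big(\mu^{2-\beta}T^{-1/2}+\mu^2\Lambda^{-2\beta}\big)\lesssim T^{-1/2}+\Lambda^{2-2\beta}.$$

Indeed, the first part of the sum is $O(T^{-1/2})$ if $\beta>2$, and it is $\lesssim\Lambda^{2-2\beta-n/4}(1+\log\Lambda)$ if $\beta\le2$.

For unbalanced blocks on a domain, sum $\min(b,v)$ over $\lambda_1$ using (12) and (13). Since $\beta(1-t)=t/2$, the result is

$$\lesssim M^{-\beta}\big(\mu^{1-\beta}T^{-t/2}+\mu^{1-t/2}\Lambda^{t-2\beta}\big).$$

Summing over $\mu\le\Lambda$ and the remaining frequencies gives

$$\lesssim T^{-\rho_2}+\Lambda^{1+t/2-2\beta}\le T^{-\rho_2}+T^{-\rho_3}.$$

As $\rho_1\le1/2$, all the upper bounds are proved.

### C.4 Lower Bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that a mixture of the $T$-sample laws of some alternatives has bounded $\chi^2$ divergence from the $T$-sample law of a null density. If the target under each alternative differs from its null value by at least $\delta$, then the minimax error is $\gtrsim\delta$.

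Let $p_0$ be the uniform density. The constant $c>0$ is chosen small enough that all the densities and fields below belong to the required classes.

**The exponent $\rho_1$.** Take a dyadic $L\asymp T^{1/(2\beta)}$ and a non-zero $\chi\ge0$ in $C_c^\infty(\Omega)$. Put

$$f=L^{-1}\partial_1(\chi\sin Lx_1),\qquad p_\pm=p_0(1\pm cL^{-\beta}f),\qquad\psi=c\,e_1\sum_\lambda\lambda^{-\alpha}\sin\lambda x_1,$$

where $e_1$ is the first coordinate vector. For $0<\alpha<1$, the sum is over all dyadic $\lambda$, which gives a Weierstrass function in $C^\alpha$. For $\alpha\in\{0,1\}$, keep only the term $\lambda=L$.

The one-sample $\chi^2$ divergence between $p_+$ and $p_-$ is $O(L^{-2\beta})=O(1/T)$. Two integrations by parts give

$$\int\psi\cdot\nabla f=-\frac cL\sum_\lambda\lambda^{2-\alpha}\int\chi\sin(\lambda x_1)\sin(Lx_1)=-\frac c2L^{1-\alpha}\Big(\int\chi+o(1)\Big),$$

because the integrals with $\lambda\ne L$ decay faster than any power of $\max(\lambda,L)$.

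The cross terms in (8) under $p_+$ and $p_-$ therefore differ by an amount of order $L^{1-\alpha-\beta}\asymp T^{-\rho_1}$. The first terms differ by $O(L^{-\beta}\|\psi\|_\infty^2)$, which is of smaller order. The last terms differ by $O(L^{2-3\beta})$, which is also of smaller order since $1+\alpha<2\beta$. The lower bound follows for both targets.

**The exponent $\rho_2$.** Let $\Omega$ be a Lipschitz domain and $h=T^{-1/(2\beta+1)}$. Mollifying the indicator of a neighbourhood of $\partial\Omega$ gives a function $0\le\chi_h\le1$ that equals $1$ near $\partial\Omega$, has support of volume $O(h)$, and has derivatives of order $l$ bounded by $O(h^{-l})$. Let $\bar\chi_h=O(h)$ be its mean over $\Omega$, and put

$$p_1=p_0\big(1+ch^\beta(\chi_h-\bar\chi_h)\big),\qquad\psi(x)=-cx\quad\text{on }\Omega.$$

The one-sample $\chi^2$ divergence from $p_0$ is $O(h^{2\beta+1})=O(1/T)$. Since $1-\chi_h$ vanishes near $\partial\Omega$,

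$$-\int_\Omega\psi\cdot\nabla p_1=c^2np_0h^\beta\int_\Omega(1-\chi_h)\asymp h^\beta=T^{-\rho_2}.$$

The first term of (8) changes by $O(h^{\beta+1})$, and the last can only increase from zero. This again gives the lower bound for both targets.

**The exponent $\rho_3$.** This is the construction of Birgé and Massart (1995). Take $\psi=0$ and $h=1/\Lambda$. Fix a non-zero $\eta\in C_c^\infty(\mathbb R^n)$ with integral zero. Place $Q\asymp h^{-n}$ disjointly supported translates $\eta_j$ of $\eta(\cdot/h)$ in $\Omega$. For uniform random signs $\varepsilon_j$, let

$$p_\varepsilon=p_0\Big(1+ch^\beta\sum_j\varepsilon_j\eta_j\Big).$$

Then $J(0)=0$ under $p_0$, whereas $J(0)\gtrsim h^{2\beta-2}=T^{-\rho_3}$ under every $p_\varepsilon$.

Let $a=c^2p_0h^{2\beta+n}\|\eta\|_2^2$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The divergence of the mixture satisfies

$$1+\chi^2=E\Big(1+a\sum_j\varepsilon_j\varepsilon_j'\Big)^T\le(\cosh Ta)^Q\le e^{QT^2a^2/2}=O(1),$$

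because $T^2h^{4\beta+n}=1$. This completes the proof. ∎
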